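# Exact Limits of Compensation of Large Measurement Noise in Control-Affine Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smooth control-affine plant with unknown parameters and disturbances is measured with additive noise. The noise has Hölder smoothness $s\ge0$, may be arbitrarily large, and does not react to the control. Controllers are sampled-data laws with unconstrained input. The cost is any continuous functional of the state on a finite interval that saturates outside a ball. Under a relative degree condition on the disturbance, void for $s\le1/2$, we prove that as the noise level grows the minimax cost tends to that of a noise-free problem, in which the sensors are replaced by an explicit list of Lie derivatives. The list grows when $s$ passes a half-integer for randomized controllers, and an integer for deterministic ones. For single-input plants with a noisy state measurement and one known matched analytic Lipschitz nonlinearity, we obtain necessary and sufficient conditions for complete compensation of both noise and disturbance.

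## 1. INTRODUCTION

A controller learns about a disturbance through its sensors. If every sensor is corrupted, a change in the measurement may come from the disturbance or from the noise, and compensating the wrong one moves the plant away from its target. The basic question is how much control quality can be retained when the noise is not small and has no known model.

Furtat (2016) considered a linear plant with uncertain parameters, a matched disturbance, and noise in all $n$ measured states. The noise and the disturbance are only assumed bounded together with their first derivatives. His algorithm removes $n-1$ noise components, and the remaining one enters the ultimate bound. The approach was extended to nonlinear plants (Furtat, 2018, 2020) and to plants with sector nonlinearities and delays (Furtat and Fridman, 2021). The bound in the last work still contains one noise component.

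Two other lines of research suggest that probing can help. Signal injection produces a Lie derivative of the output map as an additional "virtual measurement" (Combes et al., 2016; Yi et al., 2018). Random test signals allow parameters to be estimated under almost arbitrary noise (Goldenshluger and Polyak, 1993; Granichin, 2004), and they also expose sensor attacks (Satchidanandan and Kumar, 2017). Our estimator combines these two ideas. Related observability questions are treated by Martinelli (2022) and Sontag et al. (2022). As far as we know, earlier work does not determine the best performance that remains possible under large noise.

We determine it for control-affine plants in the setting of Section 2, without analyticity, observability or matching assumptions. Theorem 1 shows that a very noisy sensor is equivalent for control to a specific noise-free sensor: each can imitate the other, in the spirit of the comparison of experiments (Blackwell, 1953). Randomization turns out to be worth exactly half a derivative of noise smoothness.

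Theorem 2 gives an explicit criterion for the plant of Furtat (2016) with one known analytic Lipschitz nonlinearity added. For the signal class of that paper, no deterministic sampled-data controller removes the last noise component, and no randomized one does if the plant is linear. A randomized controller removes it completely if and only if the nonlinearity has a nonperiodic derivative and its argument is a minimum-phase output of relative degree one. The nonlinearity may be arbitrarily small.

Section 2 states the problem. Section 3 constructs the estimator and gives the equivalence theorem. Section 4 treats complete compensation, and Section 5 contains examples. The theorems are proved in Appendices A and B.

## 2. PROBLEM FORMULATION

On an interval $[0,T]$ consider the plant

$$\dot x=g_0(x)+G(x)u+D(x)w(t),\qquad z=h(x)+\xi(t), \tag{1}$$

with state $x\in R^n$, control $u\in R^m$, measurement $z\in R^p$, disturbance $w$ and noise $\xi$. The maps $g_0$, $G=[g_1,\dots,g_m]$, $D$ and $h$ are known and of class $C^\infty$. Unknown constant parameters are included in the state.

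The *scenario* $\theta=(x(0),w)$ belongs to a known nonempty set $\Theta\subset R^n\times L^\infty[0,T]$. This set is bounded and weak* closed, hence compact and metrizable.

**Noise.** For measurable $\xi$ put $\|\xi\|_0=\sup|\xi|$. For $s=j+\alpha$, with $j\ge0$ an integer and $0<\alpha\le1$, put

$$\|\xi\|_s=\max\Big\{\max_{i\le j}\sup|\xi^{(i)}|,\ \sup_{0<|t-t'|\le1}\frac{|\xi^{(j)}(t)-\xi^{(j)}(t')|}{|t-t'|^\alpha}\Big\}.$$

This norm is nondecreasing in $s$. The noise is any function with $\|\xi\|_s\le M$. The class used by Furtat (2016) corresponds to $s=1$.

**Controllers.** A controller has an arbitrary finite grid $0=t_0<\dots<t_{N_0}=T$ and applies $u=K_i(\omega,z|_{[0,t_i]})$ on $[t_i,t_{i+1})$. The maps $K_i$ are Borel, with the record regarded as an element of $L^1$. The variable $\omega$ is a random seed, and the controller is *deterministic* if it does not use it. The scenario and the noise do not depend on $\omega$. There is no bound on $u$.

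**Cost.** Let $J:C([0,T],R^n)\to[0,1]$ be continuous. Assume that for some $\rho$ we have $J=1$ whenever $\max|x(t)|\ge\rho$. A solution that escapes in finite time has cost 1. The optimal cost is

$$V(s,M)=\inf_{\text{controllers}}\ \sup_{\theta\in\Theta,\ \|\xi\|_s\le M}\mathbf E\,J(x). \tag{2}$$

For a smooth map $Y$, let $U(Y)$ be the optimal cost when the controller receives the exact signal $Y(x(t))$ *instead of* $z$. The superscripts "ran" and "det" indicate the controller class. A relation without superscripts holds for both classes.

Write $L_gF=(\partial F/\partial x)g$ and denote

$$h_j=L_{g_0}^jh,\qquad H_j=L_Gh_j,\qquad Y_k=(H_0,\dots,H_k). \tag{3}$$

**Assumption A($k$).** $L_Dh_j\equiv0$ for $0\le j<k$.

This assumption is void for $k=0$. For $k\ge1$ it holds if the physical disturbance $\varphi$ has $k$ bounded derivatives and does not enter $h$: append $\varphi,\dots,\varphi^{(k-1)}$ to the state and put $w=\varphi^{(k)}$. Under A($k$),

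$$\frac{d}{dt}h_j(x)=h_{j+1}+H_ju\quad(j<k),\qquad \frac{d}{dt}h_k(x)=h_{k+1}+(L_Dh_k)w+H_ku. \tag{4}$$

The problem is to find $V(s,M)$ for large $M$.

## 3. NOISE COMPENSATION ALGORITHM

We may assume that $g_0,G,D,h$ have compact support. To see this, multiply $D$ by a smooth cutoff equal to 1 for $|x|\le\rho$ and to 0 for $|x|\ge\rho+1$. Multiply $g_0,G,h$ by a compactly supported cutoff equal to 1 for $|x|\le\rho+2$. This preserves A($k$) and changes no cost. Below, $C$ denotes constants independent of the controller, the scenario and $M$.

We construct a short test that estimates $Y_k$, counting time from its start. Fix a channel $i$, a number $a\in(0,1)$ and an even integer $N$. Divide $[0,a^2]$ into cells of length $\tau=a^2/N$, and assign a sign $\epsilon_\nu=\pm1$ to the cell $\nu=0,\dots,N-1$.

Apply $u_i=\dot v$, with the other inputs zero. In cell $\nu$, the function $v$ moves linearly from 0 to $a\epsilon_\nu$ in the first third, is constant in the middle third, and returns linearly to 0 in the last third.

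Let $\Phi_v$ be the flow of $g_i$. The derivative of $\Phi_{-v(t)}(x(t))$ is $(\partial\Phi_{-v}/\partial x)(g_0+Dw)$, which does not contain $u$. Hence, uniformly in $N$ and in the signs,

$$x(t)=\Phi_{v(t)}(x(0))+O(a^2). \tag{5}$$

Choose a smooth $\kappa\ge0$ with unit integral and support in $(1/3,2/3)$. For $j\le k$ compute

$$\mu_{\nu j}=(-\tau)^{-j}\int_0^1\kappa^{(j)}(t)\,z(\nu\tau+\tau t)\,dt,\qquad \hat H_{ji}=\frac1{aN}\sum_\nu\epsilon_\nu\mu_{\nu j}. \tag{6}$$

In the middle thirds $u=0$, so by (4) the $j$th derivative of $h(x(t))$ there is $h_j(x(t))$. Integration by parts and (5) give

$$\mu_{\nu j}=h_j(x(0))+a\epsilon_\nu L_{g_i}h_j(x(0))+n_{\nu j}+O(a^2), \tag{7}$$

where $n_{\nu j}$ is defined as $\mu_{\nu j}$ with $\xi$ in place of $z$. Therefore

$$\hat H_{ji}-L_{g_i}h_j(x(0))=O(a)+\frac1{aN}\sum_\nu\epsilon_\nu\big(h_j(x(0))+n_{\nu j}\big). \tag{8}$$

*Random signs.* On each cell, $\xi$ is within $CM\tau^{\min(s,j)}$ of a polynomial of degree less than $j$, taken to be zero if $\min(s,j)=0$. The kernel $\kappa^{(j)}$ annihilates this polynomial, so $|n_{\nu j}|\le CM\tau^{\min(s-k,0)}$. The vectors $n_{\nu j}$ do not depend on the signs. For independent fair signs, the root mean square of the last term in (8) is thus at most

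$$\frac{C\big(1+M\tau^{\min(s-k,0)}\big)}{a\sqrt N}.$$

This tends to zero as $N\to\infty$ if $s>k-1/2$.

*Alternating signs.* If $s>k$, then $|n_{\nu+1,j}-n_{\nu j}|\le M\tau^{\min(s-k,1)}$. With $\epsilon_\nu=(-1)^\nu$, the last term in (8) again tends to zero.

We choose first $a$ and then $N$, and test the $m$ channels in turn. This proves the following lemma.

**Lemma 1.** Let A($k$) hold. Use random signs and $s>k-1/2$, or alternating signs and $s>k$. For any $M$ and $\eta>0$ there is a test of duration at most $\eta$ that moves the state by at most $\eta$ and estimates $Y_k(x(0))$ within $\eta$. The estimate fails with probability at most $\eta$ for random signs, and never for alternating signs. These bounds hold for all initial states, admissible $w$ and $\|\xi\|_s\le M$. If $\xi=0$, the test can also estimate $h_0,\dots,h_k$ within $\eta$, by (7).

The main result says that, when the noise is large, this test extracts everything of use.

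**Theorem 1.** Consider the problem of Section 2 with $s\ge0$, and let A($k$) hold. There is a constant $C$, independent of $M$, such that:

(a) if $k-\frac12<s\le k+\frac12$, then for all $M>0$

$$U^{\rm ran}(Y_k)-\frac CM\ \le\ V^{\rm ran}(s,M)\ \le\ U^{\rm ran}(Y_k);$$

(b) if $k<s\le k+1$, then for all $M\ge C$

$$V^{\rm det}(s,M)=U^{\rm det}(Y_k).$$

For $s=0$ and $M\ge C$, the cost $V^{\rm det}$ equals the optimal cost of deterministic open-loop control.

**Corollary.** Suppose that finitely many of the functions $L_{g_{i_1}}\cdots L_{g_{i_j}}h$, with $j\ge1$ and $i_1,\dots,i_j\in\{1,\dots,m\}$, separate the points of the ball $|x|\le\rho$. Then for all $s\ge0$ and $M\ge0$, the cost $V^{\rm ran}(s,M)$ equals the optimal cost of randomized control with exact measurement of the whole state.

Both statements are proved in Appendix A.

**Remark 1.** If $g_1$ has no zeros, the hypothesis of the Corollary holds for a residual set of smooth scalar functions $h$. Indeed, equality of $L_{g_1}h,\dots,L_{g_1}^{2n+1}h$ at two distinct points imposes $2n+1$ independent conditions on the jets of $h$. Such pairs form a manifold of dimension $2n$, so multijet transversality excludes equality generically (compare Takens, 1981).

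**Remark 2.** For a linear plant, the $H_j$ are its Markov parameters. Under large noise, feedback therefore does no better than open-loop control chosen with knowledge of the first $k+1$ of them.

## 4. DISTURBANCE COMPENSATION ALGORITHM

Consider on $[0,\infty)$ the plant of Furtat (2016) with one nonlinear term added:

$$\dot x=Ax+B(u+f),\qquad f=c_{01}^Tx+c_{02}u+\psi(\ell^Tx)+\varphi(t),\qquad z=x+\xi. \tag{9}$$

The input is scalar and $(A,B)$ is controllable. The matrix $A$ need not be Hurwitz. The unknown parameter $c=(c_{01},c_{02})$ lies in a known nonempty compact set $\Xi$ on which $c_{02}>-1$. The vector $\ell\ne0$ and the function $\psi$ are known. We assume that $\psi$ is real analytic, $\psi'$ is bounded and $\psi(0)=0$.

Let $r$ be the least integer with $\ell^TA^{r-1}B\ne0$, and put

$$q(\lambda)=\ell^T\operatorname{adj}(\lambda I-A)B.$$

Controllers are as in Section 2, with $t_i\to\infty$. A controller gives *complete compensation* if

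$$\lim_{t\to\infty}x(t)=0\quad\text{almost surely} \tag{10}$$

for every $x(0)$, every $c\in\Xi$, and all signals with $\|\varphi\|_r<\infty$ and $\|\xi\|_s<\infty$. It is given no bounds on these norms or on $x(0)$.

The algorithm rests on the fact that $H_r$ contains $\psi'(\ell^Tx)$. Repeated tests recover $\ell^Tx$ and its first $r-1$ derivatives. High-gain feedback from these quantities then suppresses $f$. The precision and the assumed signal bounds are increased with time.

**Theorem 2.** For the plant (9), under the assumptions of this section, a randomized controller giving complete compensation exists if and only if

1. $\psi'$ is not periodic (constants count as periodic);
2. $q$ has no roots with $\operatorname{Re}\lambda\ge0$;
3. $s>r-\frac12$.

A deterministic one exists if and only if conditions 1 and 2 hold and $s>r$. The conditions remain necessary if only disturbances with all derivatives bounded are admitted.

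The proof is in Appendix B.

**Remark 3.** Let $\ell=E_i$ be the $i$th unit vector and $E_i^TB\ne0$. Then $r=1$. Condition 2 says that the matrix $\tilde A-\tilde B(E_i^TB)^{-1}E_i^TA\tilde E$ from the appendix of Furtat (2016) is Hurwitz. Under that same condition, and for the same signals, a term $\varepsilon\tanh x_i$ with any $\varepsilon\ne0$ allows the residual error to be removed altogether.

**Remark 4.** The input of our controller is not bounded as $t\to\infty$. For $r=s=1$ this cannot be avoided: no controller with an a priori bound on $|u|$ gives complete compensation. This is shown at the end of Appendix B.

## 5. EXAMPLES

Take the matrices used by Furtat (2016),

$$A=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\3\end{bmatrix},\qquad \operatorname{adj}(\lambda I-A)B=\begin{bmatrix}\lambda^2+\lambda+3\\ \lambda^2+3\lambda+8\\ 3\lambda^2+8\lambda+8\end{bmatrix}.$$

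Let $\psi=\varepsilon\tanh$ with $\varepsilon\ne0$. Theorem 2 gives the exact ranges of $s$ in which complete compensation is possible.

| $\ell^Tx$ | $q(\lambda)$ | Randomized | Deterministic |
|---|---|---|---|
| $x_3$ | $3\lambda^2+8\lambda+8$ | $s>1/2$ | $s>1$ |
| $x_2-x_1$ | $2\lambda+5$ | $s>3/2$ | $s>2$ |
| $x_1+5x_2-2x_3$ | $27$ | $s>5/2$ | $s>3$ |
| $2x_1-x_2$ | $(\lambda-2)(\lambda+1)$ | never | never |

A nonlinear sensor can cope with noise that has no smoothness at all. Let

$$\dot x=u+w,\qquad x(0)=0,\qquad |w|\le1,\qquad z=x+\varepsilon x^2+\xi,$$

with $T=1$ and $J=\min\{1,\max|x|\}$. Here $H_0=1+2\varepsilon x$. For $\varepsilon\ne0$ the Corollary gives $V^{\rm ran}(0,M)=0$ for every $M$. In contrast, $V^{\rm det}(0,M)=1$ for large $M$, since any open-loop input gives $|x(1)|\ge1$ for $w\equiv1$ or for $w\equiv-1$.

## 6. CONCLUSIONS

In the setting of Section 2, control under large noise is equivalent to control with the noise-free outputs (3). The smoothness of the noise and the availability of randomization determine how many of these outputs survive. For the plant (9), this gives an exact criterion for complete compensation.

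These results describe limits of performance. They use large, fast inputs and require the noise to be independent of the controller's random choices. Theorem 1 identifies the noise-free problem but does not solve it for a general plant. The corresponding limit under a prescribed input bound is not determined here.

## APPENDIX A

All data have compact support, as in Section 3. For a sequence $\mathbf a$ of input values on a grid, let $x^{\theta,\mathbf a}$ be the trajectory. It depends continuously on $(\theta,\mathbf a)$ in the uniform norm, because (1) is affine in $w$ (Sontag, 1998, Theorem 1).

### A.1. Upper bounds

A controller for $U(Y)$ may depend discontinuously on exact data, whereas Lemma 1 gives only approximate samples. We first remove this difficulty.

Call a controller *tolerant at level $L$* if it has finitely many input values, uses only its past inputs and the samples $Y(x(t_i))$, and has worst-case expected cost at most $L$ even when the samples contain sufficiently small errors. The errors may be random and depend on the past. Each random decision uses fresh random numbers.

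**Lemma 2.** For every $L>U(Y)$ there is a controller of the same class that is tolerant at level $L$.

*Proof for randomized controllers.* We use a least favorable prior, as in Wald (1950). Call a controller *regular* if it draws each input from a finite set, with probabilities that depend on the past inputs and continuously on the samples. Its expected cost is a continuous function of $\theta$.

Suppose that no finite mixture of regular controllers has worst-case cost below $L$. Separate the convex hull of their cost functions from the open set $\{F\in C(\Theta):\max F<L\}$. This gives a probability measure $\pi$ on $\Theta$ under which every regular controller has average cost at least $L$.

On the other hand, some controller has worst-case cost below $L$. Fixing its seed, we obtain Borel maps $K_i$ with $\pi$-average cost below $L$. By the theorems of Lusin and Tietze, there are bounded continuous maps $K_i'$ that agree with $K_i$ on the closed-loop records, except for a set of scenarios of arbitrarily small measure. Outside that set the closed loops coincide, so the average cost remains below $L$.

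Now evaluate $K_i'$ on the piecewise linear interpolant of samples on a finer time grid. Round its value randomly to neighboring points of a finite mesh, with continuous weights, and hold the input between the original grid times. This controller is regular. As both meshes are refined, induction on $i$ shows that its inputs converge to those given by the $K_i'$, for each $\theta$ and uniformly in the rounding. By dominated convergence, its average cost is eventually below $L$. This is a contradiction.

Hence some finite mixture has worst-case cost below $L$. Its decision probabilities are uniformly continuous on bounded sets. Small sample errors therefore change the law of the input sequence by little in total variation, which proves tolerance.

*Proof for deterministic controllers.* Fix the grid of a controller with worst-case cost below $L$. Consider a compact set $\Theta'\subset\Theta$ and a sequence $\mathbf a$ of inputs already applied up to $t_i$. Call this pair *winning* if some continuation using exact records has cost below $L$ on $\Theta'$. We show by backward induction that a winning pair has a tolerant continuation on a neighborhood of $\Theta'$. For $i=N_0$ this is continuity of $J$.

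Let $i<N_0$. For each record $y$ on $[0,t_i]$ produced by $\Theta'$, the set $\Theta'_y$ of scenarios in $\Theta'$ producing it is compact. This set is winning after the appropriate next input $a_y$. By induction, there is a tolerant continuation on an open set $O_y\supset\Theta'_y$.

By compactness there is $\delta_y>0$ with the following property: a scenario lies in $O_y$ if it is within $\delta_y$ of $\Theta'$ and its record is within $3\delta_y$ of $y$ in the uniform norm. Cover the records of $\Theta'$ by finitely many open balls with centers $y$ and radii $\delta_y$. These balls also cover the records of a neighborhood of $\Theta'$, which we take within distance $\min\delta_y$ of $\Theta'$.

The records are equicontinuous. Hence finitely many sufficiently accurate samples give an approximation $\hat y$ of the true record within $\min\delta_y$. Choose the first center with $\|\hat y-y\|<2\delta_y$. The scenario then lies in $O_y$, so we apply $a_y$ and the corresponding continuation. The resulting decision tree is finite, and one refined grid contains all its sampling times. ∎

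**Proof of the upper bounds in Theorem 1.** Take a controller for $Y_k$ that is tolerant at a level $L>U(Y_k)$. At each of its grid times run the test of Lemma 1, pass the estimate to the controller, and apply the chosen input for the rest of the interval.

Let $\mathbf a$ be the chosen inputs. By Gronwall's inequality, the actual trajectory is within $C'\eta$ of $x^{\theta,\mathbf a}$, where $C'$ does not depend on $\eta$. Except with probability $N_0\eta$, all estimates are therefore within $O(\eta)$ of $Y_k(x^{\theta,\mathbf a}(t_i))$. For small $\eta$, tolerance gives

$$\mathbf E\,J(x^{\theta,\mathbf a})\le L+N_0\eta.$$

The trajectories $x^{\theta,\mathbf a}$ form a compact set, so $J(x)-J(x^{\theta,\mathbf a})\to0$ uniformly as $\eta\to0$. Thus $V\le L$. With alternating signs the construction is deterministic. ∎

The constructed controllers have finitely many input values. The same argument, using the last sentence of Lemma 1, shows that

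$$U(h)\le U(h_0,\dots,h_k,Y_k)\quad\text{under A}(k). \tag{A.1}$$

Also, $U(Y)\le U(Y')$ if $Y'$ is a continuous function of $Y$ on a compact set containing all states reachable inside the ball $|x|\le\rho$.

**Proof of the Corollary.** Apply the upper bound with $k=0$, and then apply (A.1) repeatedly with $k=0$. For randomized controllers this gives

$$V(s,M)\le U(H_0)\le U(H_0,L_GH_0)\le\dots\le U(\mathrm{id})\le U(h)\le V(s,M).$$

The last inequality holds because $\xi=0$ is admissible. ∎

### A.2. Lower bounds

We need a random noise that hides a smoother signal, even when that signal depends on the noise through feedback. The construction adapts series representations of Hölder functions (Ciesielski, 1960) and the study of translates of product measures (Shepp, 1965). The additional point is to make the expansion causal.

**Lemma 3.** There is a random function $\gamma$ on $[0,T]$, with $\|\gamma\|_{k+1/2}\le1$ surely, that has the following property. Let $\zeta$ be a Borel function of $\gamma$ such that

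- $\zeta|_{[0,t]}$ is determined by $\gamma|_{[0,t]}$ for every $t$;
- $\zeta(0),\dots,\zeta^{(k)}(0)$ are nonrandom;
- $\|\zeta\|_{k+1}\le\varepsilon$ surely.

Then the laws of $\gamma+\zeta$ and $\gamma$ differ by at most $C\varepsilon$ in total variation. If the initial values of $\zeta$ are zero, $\gamma$ can be chosen to satisfy its norm bound on $R$ and to vanish outside $[0,T+k+2]$.

*Proof. Step 1: a causal expansion.* Let $S$ be the cardinal B-spline of degree $k+1$, supported on $[0,k+2]$, and put $S_{ji}(t)=S(2^jt-i)$. We use the following standard facts (Chui, 1992, Chapter 4):

- $S^{(k)}$ is Lipschitz, and the integer translates of $S$ are linearly independent;
- $S(t)$ is a linear combination of $S(2t-\nu)$, $0\le\nu\le k+2$;
- $P\mapsto\sum_iP(i)S(\cdot-i)$ is a bijection of the polynomials of degree at most $k+1$.

By the last fact, there are numbers $b_0,\dots,b_{k+1}$ such that the operators

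$$Q_jF=\sum_i\Big(\sum_{\nu=0}^{k+1}b_\nu F\big((i-\nu)2^{-j}\big)\Big)S_{ji}$$

reproduce these polynomials. For continuous $F$ we have $Q_jF\to F$ locally uniformly.

Extend $\zeta$ to $t<0$ by its Taylor polynomial of degree $k$. Expand $Q_0\zeta$ and $(Q_j-Q_{j-1})\zeta$ in the splines of levels 0 and $j$, respectively. On $[0,T]$ we get

$$\zeta=\sum_{j\ge0}\ \sum_{-k-2<i<2^jT}\alpha_{ji}\,2^{-j(k+1/2)}S_{ji}. \tag{A.2}$$

Each $\alpha_{ji}$ is a combination of boundedly many values of $\zeta$ in $[(i-C)2^{-j},\,i2^{-j}]$, with coefficients $O(2^{j(k+1/2)})$. In particular, it is determined by the time the support of $S_{ji}$ begins. For $j\ge1$, this combination vanishes on polynomials of degree at most $k+1$.

*Step 2: size of the coefficients.* For $j\ge1$, Taylor's formula gives $\alpha_{ji}=\int\zeta^{(k+1)}\chi_{ji}\,dt$. The kernel $\chi_{ji}$ is supported in the interval above. Its supremum and total variation are $O(2^{j/2})$. It has zero mean because the combination annihilates $t^{k+1}$.

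The product $\langle\chi_{ji},\chi_{j'i'}\rangle$ is at most $\|\chi_{j'i'}\|_{L^1}$ times the oscillation of $\chi_{ji}$ on the supporting interval of $\chi_{j'i'}$. For $j'\ge j$, summation over $i'$ gives

$$\sum_{i'}|\langle\chi_{ji},\chi_{j'i'}\rangle|\le C2^{-|j-j'|/2}.$$

For $j'<j$ the same bound follows by exchanging the two kernels, since only boundedly many terms are nonzero. The Gram matrix thus has bounded row sums and is bounded on $\ell^2$. Adding the finitely many coefficients of level 0, we obtain

$$\sum_{j,i}|\alpha_{ji}|^2\le C\varepsilon^2. \tag{A.3}$$

*Step 3: the noise.* With the index set of (A.2), define

$$\gamma=\beta_0\sum_{j,i}e_{ji}\,2^{-j(k+1/2)}S_{ji}.$$

All components of the vectors $e_{ji}\in R^p$ are independent, with density $\cos^2(\pi e/2)$ on $[-1,1]$. The $k$th derivative of level $j$ has size $O(2^{-j/2})$ and Lipschitz constant $O(2^{j/2})$. Since $\sum_j\min(2^{-j/2},2^{j/2}\delta)\le C\sqrt\delta$, a small fixed $\beta_0>0$ gives $\|\gamma\|_{k+1/2}\le1$.

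*Step 4: comparison of the laws.* The function $\gamma+\zeta$ is the same series with coefficients $e'_{ji}=e_{ji}+\alpha_{ji}/\beta_0$. At first, shift only the finitely many coefficients with $j\le j_0$, and condition on all the others.

Order these coefficients by their starting times $i2^{-j}$. By causality, each shift depends only on earlier coefficients, so the map $e\mapsto e'$ is triangular and one-to-one. Given the earlier $e'$, the conditional density $f'_{ji}$ of $e'_{ji}$ is therefore a translate of the density $f$ of $e_{ji}$. Since $\sqrt f$ has a square integrable gradient,

$$A_{ji}:=\int\sqrt{ff'_{ji}}\ \ge\ 1-C|\alpha_{ji}|^2.$$

We may assume $\varepsilon$ so small that these numbers are positive. The Hellinger affinity of the two joint laws is the expectation of $\prod A_{ji}$ under the probability measure with conditional densities $\sqrt{ff'_{ji}}/A_{ji}$. By (A.3), it is at least $1-C\varepsilon^2$. Hence the total variation distance is at most $C\varepsilon$, uniformly in $j_0$.

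As $j_0\to\infty$, the partially shifted sequences converge coordinatewise to $e'$. Total variation is lower semicontinuous under weak convergence, so the bound persists.

Finally, if the initial values of $\zeta$ are zero, then $\alpha_{ji}=0$ for $i\le0$. These indices can then be omitted from $\gamma$. ∎

**Proof of the lower bounds in Theorem 1.** Let $\mathcal I$ denote integration from 0. Repeated integration of (4) gives $h(x)=\tilde y+\zeta$, where

$$\tilde y=\sum_{j=0}^k\mathcal I^{j+1}\big(H_j(x)u\big),\qquad \zeta=\sum_{j=0}^kh_j(x(0))\frac{t^j}{j!}+\mathcal I^{k+1}\big(h_{k+1}+(L_Dh_k)w\big). \tag{A.4}$$

A controller that measures $Y_k$ can compute $\tilde y$. The remainder satisfies $\|\zeta\|_{k+1}\le C$ for every input.

(a) Let $K$ be a controller for the noisy plant. Define a controller $\tilde K$ for the outputs $Y_k$ as follows: it generates $\gamma$ itself and feeds $\tilde y+M\gamma$ to $K$. Fix the scenario and the seed of $K$, and denote the resulting trajectory by $X(\gamma)$.

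Now run $K$ on the noisy plant with $\xi=M\gamma$. This noise is admissible because $s\le k+1/2$. By (A.4), the controller receives $\tilde y+M(\gamma+\zeta/M)$. Induction over the grid shows that the trajectory is $X(\gamma+\zeta/M)$.

Lemma 3 applies to $\zeta/M$, so the two expected costs differ by at most $C/M$. Averaging over the seed, we find that the worst-case cost of $\tilde K$ exceeds that of $K$ by at most $C/M$.

(b) Let $K$ be deterministic, and let $\tilde K$ feed it with $\tilde y$. For a given scenario, run $\tilde K$ and put $\xi=-\zeta$. This noise is admissible for $s\le k+1$ and $M\ge C$. With this noise, $K$ produces the same trajectory as $\tilde K$. Hence $V^{\rm det}\ge U^{\rm det}(Y_k)$.

For $s=0$, use $\tilde y=0$ and $\xi=-h(x)$. Then $\tilde K$ is an open-loop law. ∎

## APPENDIX B

Write (9) in the form (1), with $h=x$, extended state $(x,c,\varphi,\dots,\varphi^{(k-1)})$ and $w=\varphi^{(k)}$. Then A($k$) holds. Denote

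$$y=\ell^Tx,\qquad b=1+c_{02},\qquad \beta=\ell^TA^{r-1}B,\qquad A_c=A+Bc_{01}^T.$$

For a smooth function $F(y,c)$ and $j<r$, the derivative $L_{g_0}^jF$ depends only on $c$ and $\ell^Tx,\dots,\ell^TA^jx$. Moreover,

$$L_GL_{g_0}^jF=0\quad(j<r-1),\qquad L_GL_{g_0}^{r-1}F=b\beta\,\partial F/\partial y. \tag{B.1}$$

For $j\le k$ we have $h_j=A_c^jx+\sum_{i<j}A_c^{j-1-i}B\big(L_{g_0}^i\psi(y)+\varphi^{(i)}\big)$. Hence

$$H_j=bA_c^jB\quad(j<r),\qquad H_r=bA_c^rB+b\beta B\,\psi'(y). \tag{B.2}$$

### B.1. Sufficiency in Theorem 2

Take $k=r$. We first recover a useful output from $Y_r$.

Suppose that all $\psi^{(j)}$, $j\ge2$, agree at two distinct points. By analyticity $\psi''$ is periodic. Since $\psi'$ is bounded, it is periodic too, contrary to condition 1. For the same reason $\psi''$ is not constant, so at each point some $\psi^{(j)}$ with $j\ge3$ is nonzero.

It follows that on a compact interval the map $(\psi'',\dots,\psi^{(j_1)})$ is injective for some finite $j_1$. Indeed, finitely many derivatives make it an immersion, which separates all sufficiently close pairs. Compactness handles the remaining pairs.

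By (B.1), (B.2) and repeated use of (A.1), the functions $b^j\psi^{(j)}(y)$, $2\le j\le j_1$, can be added to $Y_r$ without changing $U$. The number $b>0$ is known from $H_0$, so these outputs determine $y$. One more use of (A.1) adds $\ell^TAx,\dots,\ell^TA^{r-1}x$. Thus, for any cost and scenario set as in Section 2 with $c\in\Xi$,

$$U(Y_r)\le U(\sigma),\qquad \sigma=\tilde\ell^Tx,\qquad \tilde\ell^T=\beta^{-1}\ell^T(A+I)^{r-1}. \tag{B.3}$$

We have $\tilde\ell^TB=1$. The zero polynomial of this output is $\beta^{-1}(\lambda+1)^{r-1}q(\lambda)$, which is Hurwitz. For such an output, the passification lemma (Fradkov, 2003) gives $P>0$, $K_0$ and $\lambda_1>0$ with

$$PB=\tilde\ell,\qquad A^TP+PA-2K_0\tilde\ell\tilde\ell^T\le-2\lambda_1I.$$

Let $b_*=\min_\Xi b$ and $|\varphi|\le R$. The term $c_{01}^Tx+\psi(y)$ is bounded by a fixed multiple of $|x|$. For $u=-K_1\sigma$ and all large $K_1$, Young's inequality gives

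$$\frac d{dt}x^TPx\le-\lambda_1|x|^2+\frac{R^2}{b_*K_1}.$$

Therefore $|x(t)|\le C_0e^{-\lambda_0t}|x(0)|+O(RK_1^{-1/2})$, where $C_0$ and $\lambda_0>0$ do not depend on $R$ or $K_1$.

Fix $T$ with $C_0e^{-\lambda_0T}\le1/2$, and use the cost

$$J=\min\Big\{1,\ \max_{t\le T}\big(|x(t)|-C_0e^{-\lambda_0t}|x(0)|\big)_+\Big\}.$$

For bounded $x(0)$ and $\|\varphi\|_r$, this cost equals 1 on every trajectory whose extended state leaves a large ball. It can thus be put in the form of Section 2 without changing it on trajectories.

Sample-and-hold versions of $u=-K_1\sigma$ converge uniformly on these scenarios, so $U(\sigma)=0$. By (B.3) and the upper bounds of Appendix A.1, $V(s,M)=0$ for every $M$. This holds for randomized controllers if $s>r-1/2$ and for deterministic ones if $s>r$.

On the interval $[\nu T,(\nu+1)T]$, $\nu=0,1,\dots$, use a fresh controller with finitely many input values and worst-case expected cost at most $4^{-\nu}$. Design it for the bounds

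$$\|\varphi\|_r\le\nu,\qquad \|\xi\|_s\le\nu,\qquad |x(\nu T)|\le R_\nu.$$

Here $R_\nu$ bounds all states reachable under the earlier controllers when $|x(0)|\le\nu$ and $|\varphi|\le\nu$. It is finite because (9) is globally Lipschitz and the earlier inputs are bounded.

For any fixed initial state and admissible signals, these bounds hold for all large $\nu$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the cost of stage $\nu$ is eventually at most $2^{-\nu}$. From then on

$$|x((\nu+1)T)|\le\tfrac12|x(\nu T)|+2^{-\nu},$$

and $|x(t)|\le C_0|x(\nu T)|+2^{-\nu}$ within the stage. This proves (10).

### B.2. Necessity in Theorem 2

Fix $c\in\Xi$ and a controller.

*Condition 2.* Suppose $q(\lambda)=0$ with $\operatorname{Re}\lambda\ge0$. State feedback preserves zeros, so there are functions $d=\operatorname{Re}(d_0e^{\lambda t})$ and $\phi=\operatorname{Re}(\phi_0e^{\lambda t})$ with

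$$\dot d=A_cd+B\phi,\qquad \ell^Td=0,\qquad d(0)\ne0.$$

The substitution $(x,\varphi,\xi)\mapsto(x+d,\varphi+\phi,\xi-d)$ preserves (9) and the measurement. If $\operatorname{Re}\lambda=0$, the new signals are admissible, and $x$ and $x+d$ cannot both tend to zero.

Let $\operatorname{Re}\lambda>0$. Choose $\Delta\ge1$ with $\sum_{j\ge1}|d(-j\Delta)|<|d(0)|/4$. Take a smooth cutoff $\chi$ equal to 1 for $t\le0$ and to 0 for $t\ge1$. For bits $\epsilon_\nu\in\{0,1\}$ put

$$(x(0),\varphi,\xi)=\sum_{\nu\ge1}\epsilon_\nu\big(d(-\nu\Delta),\ (\chi\phi)(\cdot-\nu\Delta),\ -(\chi d)(\cdot-\nu\Delta)\big).$$

All derivatives of these signals are bounded. Let $x^\nu$ be the trajectory generated by the terms with index below $\nu$. Up to time $\nu\Delta$ the other terms only translate the trajectory. Hence $x(\nu\Delta)$ is within $|d(0)|/4$ of $x^\nu(\nu\Delta)+\epsilon_\nu d(0)$.

Choose the bits successively so that the latter vector has norm at least $|d(0)|/2$ with probability at least $1/2$. By the reverse Fatou inequality, (10) fails with probability at least $1/2$.

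*Condition 1.* Assume condition 2, and let $\psi'$ have a period $y_0\ne0$. Since $q(0)\ne0$, there is a constant vector $d$ with $A_cd\in\operatorname{im}B$ and $\ell^Td=y_0$. The difference $\psi(y+y_0)-\psi(y)$ is constant. Hence the translation $x\mapsto x+d$ is hidden by constant changes of $\varphi$ and $\xi$, which contradicts (10).

*Smoothness.* Put $k=r-1$. By (B.2), $Y_k$ is constant. Suppose first that $s\le k+1/2$.

We construct the signals in successive blocks starting at the times $\tau_\nu=\nu(k+4)$. Both signals vanish near the end of each block. Suppose they are fixed up to $\tau_\nu$, and let

$$E_\nu=\Big\{\max_{[\tau_\nu,\tau_\nu+1]}|x|\ge\delta\Big\}.$$

Consider two continuations of $\varphi$: zero, and a fixed smooth bump of unit integral supported in $(\tau_\nu,\tau_\nu+1)$. Suppose that the two trajectories have the same input and both stay in $|x|<\delta$. Integrating their difference gives $|B|\le C\delta$. We fix $\delta$ so small that this is impossible.

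Fix the seed and restart (A.4) at $\tau_\nu$, with a cutoff that does not affect $E_\nu$. The extended state at $\tau_\nu$ is the same for both continuations. We may therefore move the polynomial part of $\zeta$ into $\tilde y$ and use the version of Lemma 3 with zero initial values.

Feed the controller with $\tilde y+M\gamma$. Since $Y_k$ is constant, it produces the same input for both continuations until one of them reaches $|x|\ge\delta$. Thus $E_\nu$ occurs for at least one of them. By the comparison in Appendix A.2, under the actual noise $M\gamma$ the two probabilities of $E_\nu$ sum to at least $1-2C/M$. This is at least $1/2$ for a large $M$ independent of $\nu$.

Average over the seed. There are then one continuation and one realization of $\gamma$ for which $\mathbf P(E_\nu)\ge1/4$. Use these in block $\nu$. The resulting signals are admissible, and (10) fails with probability at least $1/4$.

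For a deterministic controller and $s\le k+1$, feed it with $\tilde y$ and choose a continuation for which $E_\nu$ occurs. Put $\xi=-\zeta$ on $[\tau_\nu,\tau_\nu+1]$. Continue it by its Taylor polynomial of degree $k$, multiplied by a cutoff that vanishes after one more unit of time. The resulting noise has $\|\xi\|_{k+1}<\infty$, and every $E_\nu$ occurs. This completes the proof of Theorem 2. ∎

**Proof of Remark 4.** Let $r=1$ and $|u|\le\bar u$. Use (A.4) with $k=1$, and move the term $\mathcal I^2(H_1u)$ from $\tilde y$ to $\zeta$. Then $\|\zeta\|_2\le C(1+\bar u)$, and $\tilde y$ involves only the constant $H_0$. The block construction applies unchanged and gives a noise with $\|\xi\|_{3/2}<\infty$ for which (10) fails. ∎
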